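# Optimal reinsurance with time consistent risk functions: a sharp lower bound for the stop-loss gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás and Heras (2008) studied optimal reinsurance under the expected value principle for sublinear risk functions that need not be law invariant, and found stop-loss solutions in their three examples. This paper determines how far that finding extends to the time consistent coherent measures and deviation measures of their class, when a new continuously distributed signal is observed in each of $T\ge2$ periods. Unless buying no reinsurance is always optimal, there is a loss with at most four values for which a single layer beats every feasible stop-loss contract. In the worst case over losses, the risk margin left by stop-loss is at least $1/(1-2^{-1/(T-1)})\sim T/\ln 2$ times the margin left by a layer with the same premium. This constant is the best possible for every $T$. The exact worst case is also computed for the iterated Standard Deviation, Absolute Deviation and Conditional Value at Risk.

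KEY WORDS. Optimal reinsurance, Time consistency, Risk measure and deviation measure, Stop-loss contract.

A.M.S. CLASSIFICATION. 91G05, 91G70, 90C48.

JEL CLASSIFICATION. G22, D81.

## 1. INTRODUCTION

The Coherent Measures of Artzner *et al.* (1999) and the Deviation Measures of Rockafellar *et al.* (2006) were designed for a single period. An insurer, however, revalues its liabilities as information arrives, and the successive valuations should agree with one another. This requirement, called time consistency, was studied by Epstein and Schneider (2003), Delbaen (2006) and Artzner *et al.* (2007), and by Pistorius and Stadje (2017) for deviations. The iterated tail expectation of Hardy and Wirch (2004) is a familiar actuarial example.

The central result on optimal reinsurance, due to Borch (1960) and Arrow (1963), is that stop-loss contracts are optimal under the expected value premium principle. It holds for every criterion that respects the convex order (Gollier and Schlesinger, 1996). Chateauneuf *et al.* (2022) characterize the preferences over distributions for which it holds, and Gollier (2014) shows that it may fail under ambiguity.

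Balbás, Balbás and Heras (2008), henceforth BBH, assume no law invariance. They give optimality conditions for a large class of sublinear risk functions, show that quota-share contracts satisfy them only in degenerate cases, and obtain stop-loss solutions for the Standard Deviation, the Absolute Deviation and the Conditional Value at Risk ($CVaR$). Their class also contains the time consistent iterations of these three functions. One may therefore ask whether stop-loss remains optimal, or nearly so, for some time consistent risk function.

We answer this question with the exact constant. The *risk margin* of a contract is the risk of the retained loss after its mean has been subtracted. Suppose that each of $T\ge2$ periods brings a new continuously distributed signal. Take any time consistent coherent measure or deviation in the class of BBH, and exclude the case in which buying no reinsurance is always optimal. Then the worst-case ratio between the margin of a stop-loss contract and that of a single layer with the same premium is at least
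$$\frac{1}{1-2^{-1/(T-1)}}\;>\;\frac{T-1}{\ln 2}.$$
The bound is $2$ for two periods, about $4.85$ for four and about $16.4$ for twelve. A deviation measure attains it, and coherent measures approach it. The one-period risk functions may depend arbitrarily on the date and the state.

The closest earlier result is the theorem of Kupper and Schachermayer (2009): relevant, law invariant and time consistent risk measures are entropic. Beiglböck *et al.* (2026) give a general version for two periods, and Delbaen (2021) proves a related incompatibility between time consistency and comonotonic additivity. These results are qualitative. Moreover, stop-loss can be optimal for every loss without law invariance (Remark 2), so ruling out law invariance does not settle our question. Iancu *et al.* (2015) study multiplicative approximations of a given coherent measure by time consistent ones on finite trees. Glauner (2022) uses recursive risk measures to select a new treaty in every period, whereas here, as in BBH, one contract covers the final loss. We know of no earlier lower bound on the suboptimality of stop-loss that holds over the whole time consistent class.

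Section 2 presents the problem and the assumptions. Section 3 proves the lower bound (Theorem 7). Its main idea is that near optimality of stop-loss forces a minimum amount of risk aversion in every period, and these amounts compound. Section 4 constructs risk functions that attain the bound (Theorem 9). Section 5 treats the iterated versions of the three examples of BBH, and Section 6 concludes.

## 2. PRELIMINARIES AND NOTATIONS

Let $(\Omega,\mathcal F,\mu)$ be a probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T=\mathcal F$, where $T\ge2$ and $\mathcal F_0$ is trivial. We write $E_t$ for the expectation conditional on $\mathcal F_t$ and $\chi_A$ for the indicator of $A$. Relations between random variables or events hold almost surely.

**Assumption 1.** For $t=1,\dots,T$ there is an $\mathcal F_t$-measurable variable $U_t$, uniform on $(0,1)$ and independent of $\mathcal F_{t-1}$. □

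Fix $p\in[1,\infty)$ and its conjugate $q$. The next assumption is the standing hypothesis of BBH, whose constant $\tilde E$ we call $e$. Deviations have $e=0$ and expectation bounded measures have $e=1$.

**Assumption 2.** The risk function $\rho:L^p\to\mathbb R$ is given by
$$\rho(y)=\max\{-E(yz):z\in\Delta_\rho\},$$
where $\Delta_\rho\subset L^q$ is convex and $\sigma(L^q,L^p)$-compact. There is $e\in\{0,1\}$ such that $E(z)=e$ on $\Delta_\rho$, and the constant $e$ belongs to $\Delta_\rho$. □

The *risk margin* of a loss $y$ is
$$D(y)=\rho(E(y)-y).$$
It is nonnegative, sublinear and unaffected by adding constants to $y$. Moreover $D(y)\le K\|y\|_p$ for some constant $K$.

Given a loss $y_0\in L^p_+$, a number $S\in[0,E(y_0)]$ and a premium factor $k\ge1$, the problem of BBH is to choose the retained loss $y$ that solves
$$\min\ J(y)=\rho(kE(y)-y)\quad\text{subject to}\quad 0\le y\le y_0,\quad E(y)\ge S. \tag{1}$$
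Note that
$$J(y)=D(y)-\theta E(y),\qquad\text{where }\theta=e(k-1).$$

A *stop-loss* contract retains $y_0^\alpha=\min(y_0,\alpha)$ with $\alpha\in[0,\infty]$, the case $\alpha=\infty$ being the null reinsurance. A *layer* retains $y_0-\min((y_0-d)^+,\ell)$ with $d,\ell\ge0$.

The *stop-loss gap* $\gamma$ is the least $c\ge0$ such that
$$\inf\{J(y_0^\alpha):E(y_0^\alpha)\ge S\}\le J(y)+cD(y) \tag{2}$$
for all $y_0$, all $S$ and all feasible $y$. We put $\gamma=\infty$ if there is no such $c$. If a stop-loss contract always solves (1), then $\gamma=0$. If $e=0$ or $k=1$, then $J=D$, and $1+\gamma$ is the worst-case ratio between the best stop-loss value and the optimal value of (1).

We define $\gamma_0$ in the same way, but require (2) only when $y_0$ takes at most four values, all positive, $y$ is a layer and $S=E(y)$. Clearly $\gamma_0\le\gamma$. Our lower bounds will be proved for $\gamma_0$ and our upper bounds for $\gamma$.

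The largest margin per unit of expected loss is
$$\pi=\sup\{D(y):y\in L^p_+,\ E(y)=1\}\in[0,\infty].$$

**Proposition 1.** *If $\theta\ge\pi$, then the null reinsurance solves (1) for all $y_0$ and $S$.*

**Proof.** For feasible $y$ we have $J(y_0)-J(y)\le D(y_0-y)-\theta E(y_0-y)\le0$. □

Thus only the case $\theta<\pi$ is of interest. To treat both values of $e$ together, put
$$x\oplus x'=x+x'+exx'.$$
This operation is commutative and associative, and $1+e(x\oplus x')=(1+ex)(1+ex')$. It is nondecreasing in each argument on $\{x:1+ex\ge0\}$, and strictly increasing on $\{x:1+ex>0\}$.

**Assumption 3** (*Time consistency*)**.** There are sets $Z_t\subset L^1(\mathcal F_t)$, $t=1,\dots,T$, with the following properties.

a) $0\in Z_t$, and every $\xi\in Z_t$ satisfies $E_{t-1}\xi=0$ and $1+e\xi\ge0$.

b) If $\xi,\xi'\in Z_t$ and $B\in\mathcal F_{t-1}$, then $\xi\chi_B+\xi'\chi_{\Omega\setminus B}\in Z_t$.

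c) With $Z=\{\xi_1\oplus\dots\oplus\xi_T:\xi_t\in Z_t\}$, every bounded $y$ satisfies
$$D(y)=\sup\{E(yz):z\in Z\}. \tag{3}$$
□

**Remark 1.** This is the usual dual form of time consistency. If $e=1$, then $1+z=\prod_t(1+\xi_t)$, so $\rho$ is coherent and has a rectangular set of densities. This expresses the recursion $\rho_{t-1}=\rho_{t-1}(-\rho_t)$ (Epstein and Schneider, 2003, Delbaen, 2006). If $e=0$, then $D(y)$ is the sum of the expected one-period deviations of the increments $E_ty-E_{t-1}y$. This is the discrete time form of the dynamic deviations of Pistorius and Stadje (2017). The proofs use only a), b) and c). □

By (3), $\|z\|_q\le K$ on $Z$. Hence (3) extends to $L^p$, and
$$\pi=\sup\{\operatorname{ess\,sup}z:z\in Z\}. \tag{4}$$
For $z=\xi_1\oplus\dots\oplus\xi_T$ put $z_0=0$ and $z_t=\xi_1\oplus\dots\oplus\xi_t$. Then $z_t=z_{t-1}+(1+ez_{t-1})\xi_t$. Therefore $z_t=E_tz$, and
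$$E(z_tx)=E\big[z_{t-1}E_{t-1}x+(1+ez_{t-1})E_{t-1}(\xi_tx)\big] \tag{5}$$
for bounded $x$. If the $\xi_t$ are bounded, (5) holds for every integrable $x$.

## 3. OPTIMAL REINSURANCE: A LOWER BOUND FOR THE STOP-LOSS GAP

Assumptions 1, 2 and 3 hold throughout this section. The first lemma bounds the margin of a position whose risk is concentrated in one period.

**Lemma 2.** *Let $x\in L^\infty(\mathcal F_s)$ and $m\in L^\infty(\mathcal F_{s-1})$. Suppose that $E_{s-1}x=-em$ and that $E_{s-1}(\xi x)\le m$ for every $\xi\in Z_s$. Then $D(x)\le E(m)$.*

**Proof.** For $z\in Z$, (5) gives $E(zx)=E(z_sx)\le E[-ez_{s-1}m+(1+ez_{s-1})m]=E(m)$. □

The second is a standard property of conditionally atomless σ-algebras (see Delbaen, 2021).

**Lemma 3.** *Let $s\ge2$ and $C\subset G$, where $C\in\mathcal F_s$, $G\in\mathcal F_{s-1}$ and $\mu(C)>0$. For every small enough $r>0$ and every $\delta>0$ there are $B\in\mathcal F_{s-1}$ and $F\in\mathcal F_s$ with*
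$$B\subset G,\qquad 0<\mu(B)<\delta,\qquad F\subset B\cap C,\qquad E_{s-1}\chi_F=r\chi_B.$$

**Proof.** The event $\{E_{s-1}\chi_C\ge r\}$ lies in $G$ and has positive probability for small $r$. Intersecting it with $\{U_1\in I\}$, for a suitable short interval $I$, gives $B$.

For $\mathcal F_{s-1}$-measurable $v$ with values in $[0,1]$ put $\Phi(v)=E_{s-1}\chi_{C\cap\{U_s\le v\}}$. Assumption 1 gives $|\Phi(v)-\Phi(v')|\le|v-v'|$. Start from $v_0=0$. Let $v_j=v_{j-1}+2^{-j}$ where $\Phi(v_{j-1}+2^{-j})<r$, and $v_j=v_{j-1}$ elsewhere. By induction, $\Phi(v_j)<r\le\Phi(v_j+2^{-j})$ on $B$. Thus $v=\lim v_j$ satisfies $\Phi(v)=r$ on $B$. Take $F=B\cap C\cap\{U_s\le v\}$. □

The next lemma turns the comparison of contracts into an inequality for $D$.

**Lemma 4** (*Layer Test*)**.** *Suppose that $\gamma_0<\infty$. Let $\beta>\theta$ and $z\in Z$ satisfy $\mu(z>\beta)>0$. Then there is $\delta>0$ such that*
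$$\beta u\,\mu(H)-vE(z\chi_L)\le(1+\gamma_0)\,D(u\chi_H-v\chi_L) \tag{6}$$
*for all $u>0$, $v\ge0$ and all disjoint events $H,L$ with $\mu(H)>0$ and $\mu(H\cup L)<\delta$.*

**Proof.** By homogeneity we may take $u=1$. Let $\varepsilon=E[(z-\beta)^+]>0$, and choose $\delta$ so that $E(|z-\beta|\chi_F)\le\varepsilon/3$ whenever $\mu(F)<\delta$. Put $A=\{z>\beta\}\setminus(H\cup L)$. Then $E((z-\beta)\chi_A)\ge2\varepsilon/3$.

With $d=v+1$ define
$$y_0=d+\chi_A+2\chi_H-v\chi_L,\qquad y=d+\chi_H-v\chi_L,\qquad S=E(y).$$
The loss $y_0$ has values in $\{1,d,d+1,d+2\}$, and $y=y_0-\min((y_0-d)^+,1)$ is a layer.

A stop-loss contract with $\alpha\le d$ is not feasible. Hence a feasible one has the form $y_0^\alpha=d+\varphi-v\chi_L$, where
$$\varphi=\min(\chi_A+2\chi_H,\ \alpha-d),\qquad E(\varphi)\ge\mu(H).$$
The function $\varphi$ vanishes outside $A\cup H$ and is a positive constant on each of $A$ and $H$. Its value on $H$ is at most twice its value on $A$. Therefore $E((z-\beta)\varphi)\ge0$, and
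$$\begin{aligned}J(y_0^\alpha)+\theta S&\ge E(z\varphi)-vE(z\chi_L)-\theta\,(E(\varphi)-\mu(H))\\&\ge\beta\mu(H)-vE(z\chi_L)+(\beta-\theta)(E(\varphi)-\mu(H)).\end{aligned}$$
The last term is nonnegative. Since $J(y)+\theta S=D(y)=D(\chi_H-v\chi_L)$, inequality (2) with $c=\gamma_0$ gives (6). □

**Lemma 5.** *If $\gamma_0<\infty$, then $\pi<\infty$.*

**Proof.** Let $F=\{U_2\le r\}$, with $r\in(0,1/4]$ so small that $D(\chi_F)<1/4$. The family $\{E_1(\xi\chi_F):\xi\in Z_2\}$ contains $0$ and is directed upwards, by Assumption 3b). By monotone convergence its essential supremum $g$ satisfies $E(g)\le D(\chi_F)$. Thus $B_0=\{g\le1/4\}\in\mathcal F_1$ has positive probability.

Put $v=r+e/4\le1/2$. For every $\mathcal F_1$-event $B\subset B_0$, Lemma 2 with $m=\chi_B/4$ gives
$$D((\chi_F-v)\chi_B)\le\mu(B)/4.$$
Let $\theta<\beta<\pi$. By (4) we can take $z$ and $\delta$ as in Lemma 4. Use $U_1$ to split $B_0$ into finitely many $\mathcal F_1$-events of probability less than $\delta$. Since $E|z|\le K$, one of them, $B$, satisfies $\mu(B)>0$ and $E(|z|\chi_B)\le K\mu(B)/\mu(B_0)$.

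Apply (6) with $H=B\cap F$, $L=B\setminus F$ and $u=1-v\ge1/2$. Dividing by $\mu(B)$, we get
$$\frac{\beta r}{2}\le\frac{K}{\mu(B_0)}+\frac{1+\gamma_0}{4}.$$
As $r$ and $B_0$ do not depend on $\beta$, $\pi$ is finite. □

We now introduce the constants that govern both the bound and the extremal examples. Given $\beta>0$ and $c>0$, put $a_1=\beta/(1+c)$ and $n_1=0$. For $t=2,\dots,T$ define $a_t$, $b_t$ and $n_t$ by
$$\begin{aligned}(1+c)a_t&=\beta+n_{t-1}(1+ea_t),\\ c\,b_t&=(\beta+n_{t-1})(1-eb_t),\\ -n_t&=(-n_{t-1})\oplus(-b_t).\end{aligned} \tag{7}$$

**Lemma 6.** *These numbers are well defined and depend continuously on $\beta$. They satisfy $a_t,b_t>0$, $n_t\ge0$, $eb_t<1$ and $en_t<1$. If $\lambda=1+(1+e\beta)/c$, then $(a_1\oplus\dots\oplus a_T)-\beta$ has the same sign as $\lambda^T-2\lambda-e\beta$.*

**Proof.** Write $R=1+e\beta=c(\lambda-1)$ and $w_j=\beta\lambda^j$. We show by induction that
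$$\beta+n_t=\frac{Rw_{t-1}}{1+ew_{t-1}},\qquad\text{and hence}\qquad 1-en_t=\frac{R}{1+ew_{t-1}}.$$
This holds for $t=1$. If it holds for $t-1$, and $w=w_{t-2}$, then (7) gives
$$a_t=\frac{\beta+n_{t-1}}{c+1-en_{t-1}}=\frac{(\lambda-1)w}{\lambda+ew},\qquad b_t=\frac{\beta+n_{t-1}}{c+e(\beta+n_{t-1})}=\frac{(\lambda-1)w}{1+e\lambda w},$$
$$\beta+n_t=\beta+n_{t-1}+b_t(1-en_{t-1})=\frac{R\lambda w}{1+e\lambda w}.$$
This completes the induction and proves the continuity and the inequalities.

The formula for $a_t$ says that $w_{t-3}\oplus a_t=w_{t-2}$ for $t\ge2$. Since $a_1=a_2$, we also have $w_{-1}\oplus a_1=\beta$. Consequently
$$(w_{-1}\oplus w_{-1})\oplus(a_1\oplus\dots\oplus a_T)=w_{T-2}\oplus\beta.$$
By strict monotonicity, $(a_1\oplus\dots\oplus a_T)-\beta$ has the sign of
$$w_{T-2}-(w_{-1}\oplus w_{-1})=\beta\lambda^{-2}(\lambda^T-2\lambda-e\beta).\qquad\square$$

For $P\ge1$ the function $\lambda^T-2\lambda+1-P$ is convex on $[1,\infty)$, negative at $1$ and unbounded above. It therefore has a unique root greater than $1$, which depends continuously on $P$. Define
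$$c_T(P)=\frac{P}{\lambda-1},\qquad\text{where }\lambda>1\text{ and }\lambda^T-2\lambda+1=P. \tag{8}$$
For instance, $c_2(P)=\sqrt P$ and $c_T(1)=1/(2^{1/(T-1)}-1)$.

**Theorem 7.** *Suppose that Assumptions 1, 2 and 3 hold and that $\theta<\pi$.*

*a) If $\pi=\infty$, then $\gamma=\gamma_0=\infty$.*

*b) If $\pi<\infty$, then $\gamma\ge\gamma_0\ge c_T(1+e\pi)$.*

**Proof.** Statement a) is Lemma 5. To prove b) we may assume that $\gamma_0<\infty$. Fix $c>\gamma_0$ and $\beta\in(\theta,\pi)$, and take the numbers defined by (7).

*Step 1: a local form of the Layer Test.* Choose $z^*=\xi_1^*\oplus\dots\oplus\xi_T^*\in Z$ with $\mu(z^*>\beta)>0$. Since $E(\xi_1^*)=0$, Assumption 1 provides $G\in\mathcal F_1$ with
$$G\subset\{\xi_1^*\le0\},\qquad 0<\mu(G)<\mu(z^*>\beta).$$
Let $\zeta=\zeta_2\oplus\dots\oplus\zeta_s$ with $\zeta_t\in Z_t$, where $\zeta=0$ if $s=1$. Put $\zeta_t=0$ for $t>s$. For every $t\ge2$ replace $\xi_t^*$ by $\zeta_t$ on $G$. By Assumption 3b) this produces an element $z\in Z$.

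Outside $G$ we have $z=z^*$, so $\mu(z>\beta)>0$. On $G$ we have $z=\xi_1^*\oplus\zeta\le\zeta$. Lemma 4 gives
$$\beta u\,\mu(H)-vE(\zeta\chi_L)\le(1+\gamma_0)\,D(u\chi_H-v\chi_L) \tag{9}$$
for $u>0$, $v\ge0$ and disjoint $H,L\subset G$ with $\mu(H)>0$, provided that $\mu(H\cup L)$ is below a threshold depending on $\zeta$. Below, Lemma 3 is always applied with $\delta$ equal to the relevant threshold.

*Step 2: risk aversion in every period.* We construct events $G\supset G_1\supset\dots\supset G_T$ of positive probability, with $G_s\in\mathcal F_s$, and elements $\eta_s,\zeta_s\in Z_s$ such that
$$\eta_s\ge a_s\ \text{ on }G_s\quad(s\ge1),\qquad\zeta_s\le-b_s\ \text{ on }G_s\quad(s\ge2). \tag{10}$$

Suppose that every $\xi\in Z_1$ satisfies $\xi\le a_1$ on $G$. Then $D(\chi_H)\le a_1\mu(H)$ for every $\mathcal F_1$-event $H\subset G$. Taking $H$ small and $v=0$ in (9), we get $\beta\le(1+\gamma_0)a_1<\beta$, a contradiction. Hence there is $\eta_1\in Z_1$ for which $G_1=G\cap\{\eta_1>a_1\}$ has positive probability.

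Now let $s\ge2$ and assume that the construction has reached $s-1$. Write $n=n_{s-1}$. By (7) and (10),
$$\zeta_2\oplus\dots\oplus\zeta_{s-1}\le-n\quad\text{on }G_{s-1}. \tag{11}$$

*Construction of $\zeta_s$.* Let $b\ge0$ be the supremum of the real numbers $b'$ such that $\mu(G_{s-1}\cap\{\xi\le-b'\})>0$ for some $\xi\in Z_s$. We claim that $b>b_s$.

Suppose that $b\le b_s$. Every element of $Z_s$ is at least $-b$ on $G_{s-1}$, and $\kappa=1-eb$ lies in $(0,1]$. Fix $b'<b$ and $\xi'\in Z_s$ such that $C=G_{s-1}\cap\{\xi'\le-b'\}$ has positive probability. Apply Lemma 3 to $C\subset G_{s-1}$ to obtain $B$ and $F$. Lemma 2 with $m=br\chi_B$ gives
$$D(\kappa r\chi_B-\chi_F)\le br\mu(B).$$
Use (9) with
$$\zeta=\zeta_2\oplus\dots\oplus\zeta_{s-1}\oplus\xi',\quad H=B\setminus F,\quad L=F,\quad u=\kappa r,\quad v=1-\kappa r.$$
By (11), $\zeta\le(-n)\oplus(-b')$ on $F$. After division by $r\mu(B)$ we obtain
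$$\beta\kappa(1-r)+(1-\kappa r)(n+b'-enb')\le(1+\gamma_0)b.$$
Letting $r\downarrow0$ and then $b'\uparrow b$ yields $(\beta+n)(1-eb)\le\gamma_0b$. But the left side is at least $(\beta+n)(1-eb_s)=cb_s>\gamma_0b$.

This contradiction proves the claim. Thus there is $\zeta_s\in Z_s$ such that $C_s=G_{s-1}\cap\{\zeta_s\le-b_s\}$ has positive probability.

*Construction of $\eta_s$.* Suppose that every element of $Z_s$ is at most $a_s$ on $C_s$. This time put $\kappa=1+ea_s$, and apply Lemma 3 to $C_s\subset G_{s-1}$. Lemma 2 with $m=a_sr\chi_B$ gives
$$D(\chi_F-\kappa r\chi_B)\le a_sr\mu(B).$$
Use (9) with
$$\zeta=\zeta_2\oplus\dots\oplus\zeta_{s-1},\quad H=F,\quad L=B\setminus F,\quad u=1-\kappa r,\quad v=\kappa r.$$
By (11), and after division by $r\mu(B)$,
$$\beta(1-\kappa r)+\kappa(1-r)n\le(1+\gamma_0)a_s.$$
As $r\downarrow0$ the left side tends to $\beta+\kappa n=(1+c)a_s$, which contradicts $c>\gamma_0$. Hence there is $\eta_s\in Z_s$ for which $G_s=C_s\cap\{\eta_s>a_s\}$ has positive probability. This establishes (10).

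*Step 3: compounding.* The element $\eta_1\oplus\dots\oplus\eta_T$ of $Z$ is at least $a_1\oplus\dots\oplus a_T$ on $G_T$. By (4),
$$a_1\oplus\dots\oplus a_T\le\pi.$$
By continuity this inequality also holds for the numbers (7) computed with $\beta=\pi$. Put $P=1+e\pi$. Lemma 6 shows that $\lambda=1+P/c$ satisfies $\lambda^T-2\lambda+1\le P$. Hence $\lambda$ does not exceed the root in (8), that is, $c\ge c_T(P)$. Finally let $c\downarrow\gamma_0$. □

**Corollary 8.** *Suppose that Assumptions 1, 2 and 3 hold. Then either the null reinsurance solves (1) for all $y_0$ and $S$, or*
$$1+\gamma_0\ \ge\ \frac1{1-2^{-1/(T-1)}}\ >\ \frac{T-1}{\ln2}. \tag{12}$$

**Proof.** The middle term is $1+c_T(1)$, and the last inequality follows from $1-\exp(-x)<x$ for $x>0$. By Proposition 1 and Theorem 7 it suffices to prove that $c_T(P)>c_T(1)$ for $P>1$.

If this failed, the root in (8) would satisfy $\lambda\ge1+P/c_T(1)$. The convex function $x\mapsto(1+x/c_T(1))^{T-1}$ equals $1$ at $0$ and $2$ at $1$, so $\lambda^{T-1}\ge1+P$. Then $\lambda^T-2\lambda\ge\lambda(P-1)>P-1$, contrary to (8). □

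The gap $\gamma_0$ is defined without reference to the filtration. Suppose that $\theta<\pi$ and that Assumptions 1 and 3 hold along grids with arbitrarily many dates, as they do for a risk function that is time consistent in a Brownian filtration. Then (12) gives $\gamma_0=\infty$.

**Remark 2.** If $0\le y\le y_0$ and $E(y)=E(y_0^\alpha)$, we have the classical inequality
$$E[(y_0^\alpha-x)^+]\le E[(y-x)^+],\qquad x\in\mathbb R. \tag{13}$$
Indeed, the left side vanishes for $x>\alpha$. For $x\le\alpha$ use $(x-y_0^\alpha)^+\le(x-y)^+$ and the equality of the means.

Continuous, convex and law invariant functions on an atomless space respect the convex order (Dana, 2005), so by (13) they have $\gamma=0$. Theorem 7 with $k=1$ therefore recovers, within Assumption 2, the coherent case of the Kupper–Schachermayer theorem: law invariance and time consistency force $D=0$.

The condition $\gamma=0$ is strictly weaker than law invariance. Take a probability $Q\ne\mu$ with bounded positive density $f$, and let
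$$D(y)=\iint(y(\omega)-y(\omega'))^+\,d\mu(\omega)\,dQ(\omega').$$
This deviation is not law invariant, since $D(\chi_A)=\mu(A)(1-Q(A))$. For $y'=y_0^\alpha$ put
$$z(\omega)=Q(y'<y'(\omega))-f(\omega)\,\mu(y'>y'(\omega)).$$
Restricting the double integral to $\{y'(\omega)>y'(\omega')\}$ shows that $D(y)\ge E(zy)$, with equality at $y'$. Moreover $z\le\tau=Q(y'<\alpha)$, with equality on $\{y'=\alpha\}$. If $y\le y_0$ has the same mean as $y'$, then $D(y)-D(y')\ge E((z-\tau)(y-y'))\ge0$. Hence $\gamma=0$. □

## 4. RISK FUNCTIONS ATTAINING THE BOUND

The proof of Theorem 7 gives the least amount of risk aversion that each period must contribute. We now show that exactly this amount is enough.

**Theorem 9.** *Suppose that Assumption 1 holds. Let $e\in\{0,1\}$, $\beta\in(0,\infty)$ and $c=c_T(1+e\beta)$. There is a risk function on $L^1$ that satisfies Assumptions 2 and 3 and has the following properties.*

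*a) $\pi=\beta$, and $D(y)>0$ for every nonconstant $y$.*

*b) $D(y_0^\alpha)\le(1+c)D(y)$ whenever $0\le y\le y_0$ and $E(y)=E(y_0^\alpha)$.*

*c) $\gamma=\gamma_0=c_T(1+e\pi)$ for every $k\ge1$ with $\theta<\pi$.*

**Proof.** Take the numbers (7). By Lemma 6 and (8), $a_1\oplus\dots\oplus a_T=\beta$.

*Step 1: the risk function.* Let $Z_1$ consist of the $\xi\in L^\infty(\mathcal F_1)$ with $E(\xi)=0$ such that
$$-\nu\le\xi\le(-\nu)\oplus a_1\quad\text{for some constant }\nu\ge0\text{ with }e\nu<1.$$
For $t\ge2$ let
$$Z_t=\{\xi\in L^\infty(\mathcal F_t):E_{t-1}\xi=0,\ -b_t\le\xi\le a_t\}.$$
Define $\rho(y)=\sup\{-E(y(e+z)):z\in Z\}$. The set $Z$ is bounded in $L^\infty$, so Assumption 2 holds with $\Delta_\rho$ equal to the weak\* closed convex hull of $e+Z$. Assumption 3 holds by construction.

Given $z\in Z$, let $\nu$ be a constant associated with its first component, and put $\hat z=(z+\nu)/(1-e\nu)$. Monotonicity of $\oplus$ gives $z\le(-\nu)\oplus\beta$ and $z_t\ge(-\nu)\oplus(-n_t)$. Since $(-\nu)\oplus x=-\nu+(1-e\nu)x$, this means that
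$$\hat z\le\beta,\qquad E_t\hat z\ge-n_t\quad(t=1,\dots,T). \tag{14}$$
In particular $\pi\le\beta$.

For $F\in\mathcal F_1$ the variable
$$\xi^F=\frac{a_1(\chi_F-\mu(F))}{1+ea_1\mu(F)}$$
belongs to $Z_1$, with $\nu=a_1\mu(F)/(1+ea_1\mu(F))$. For small $r>0$ take $\xi_1=\xi^{\{U_1\le r\}}$ and, for $t\ge2$, $\xi_t=a_t(\chi_{\{U_t\le r\}}-r)/(1-r)\in Z_t$. The value of $\xi_1\oplus\dots\oplus\xi_T$ on $\bigcap_t\{U_t\le r\}$ tends to $\beta$ as $r\downarrow0$. Hence $\pi=\beta$.

*Step 2: decomposition of a retained loss.* Let $y\in L^1$ and $X_T=y$. For $t=T,\dots,2$ define $X_{t-1}$ as follows. Choose an $\mathcal F_{t-1}$-measurable conditional quantile $\kappa_t$ of $X_t$ with
$$\mu(X_t>\kappa_t\mid\mathcal F_{t-1})\le\frac{b_t}{a_t+b_t}\le\mu(X_t\ge\kappa_t\mid\mathcal F_{t-1}).$$
It is integrable, by the conditional Markov inequality. Put
$$u_t=(X_t-\kappa_t)^+,\qquad v_t=(\kappa_t-X_t)^+,$$
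$$m_t=E_{t-1}(a_tu_t+b_tv_t),\qquad X_{t-1}=E_{t-1}X_t+em_t.$$
Let $\xi_t^\circ$ equal $a_t$ on $\{X_t>\kappa_t\}$ and $-b_t$ on $\{X_t<\kappa_t\}$. By the choice of $\kappa_t$, it can be given an $\mathcal F_{t-1}$-measurable value in $[-b_t,a_t]$ on $\{X_t=\kappa_t\}$ so that $E_{t-1}\xi_t^\circ=0$. Then $\xi_t^\circ\in Z_t$ and $E_{t-1}(\xi_t^\circ X_t)=m_t$.

For the first period choose, by the intermediate value theorem, a number $X_0$ such that $u_1=(X_1-X_0)^+$ and $v_1=(X_0-X_1)^+$ satisfy
$$(1+ea_1)E(u_1)=E(v_1).$$
Put $m_1=a_1E(u_1)$ and $\xi_1^\circ=\xi^{\{X_1>X_0\}}$. Direct substitution gives $X_0=E(X_1)+em_1$ and $E(\xi_1^\circ X_1)=m_1$.

For $z^\circ=\xi_1^\circ\oplus\dots\oplus\xi_T^\circ$, identity (5) reads $E(z_t^\circ X_t)=E(z_{t-1}^\circ X_{t-1})+E(m_t)$. Writing $M=\sum_tE(m_t)$, we obtain
$$D(y)\ge E(z^\circ y)=M,\qquad X_0=E(y)+eM. \tag{15}$$
Adding the increments $X_t-X_{t-1}$ gives $y=X_0+W-V$, where
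$$W=u_1+\sum_{t\ge2}\big[u_t+(1-eb_t)E_{t-1}v_t\big],\qquad V=v_1+\sum_{t\ge2}\big[v_t+(1+ea_t)E_{t-1}u_t\big]$$
are nonnegative. If $D(y)=0$, then $M=0$, all the $u_t$ and $v_t$ vanish, and $y$ is constant. This completes the proof of a).

*Step 3: the stop-loss contract.* Let $0\le y\le y_0$, let $y'=y_0^\alpha$ have the same mean as $y$, and let $z\in Z$.

Suppose first that $\alpha<X_0$. Since $\alpha\ge E(y)$, (15) forces $e=1$. Then $1+z\ge0$, and
$$E(zy')=E((1+z)y')-E(y)\le\alpha-E(y)<M.$$

Suppose now that $\alpha\ge X_0$. Then $y'\ge\min(y,X_0)\ge X_0-V$. Hence $y'=X_0+W'-V$ with $W'\ge0$ and $E(W')=E(W)$. By (14) and $n_1=0$,
$$\begin{aligned}E(\hat z(y'-X_0))&\le\beta E(W)+\sum_{t\ge2}\big[n_tE(v_t)+n_{t-1}(1+ea_t)E(u_t)\big]\\&=\beta E(u_1)+\sum_{t\ge2}\big[\beta+n_{t-1}(1+ea_t)\big]E(u_t)+\sum_{t\ge2}\big[\beta(1-eb_t)+n_t\big]E(v_t).\end{aligned}$$
By (7) and the definition of $a_1$, the coefficient of $E(u_t)$ is $(1+c)a_t$ for every $t$. The coefficient of $E(v_t)$ is $(\beta+n_{t-1})(1-eb_t)+b_t=(1+c)b_t$. The right side is therefore $(1+c)M$. Using $E(z)=0$ and (15),
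$$E(zy')=E(z(y'-X_0))=(1-e\nu)E(\hat z(y'-X_0))+e\nu M\le(1+c)M.$$

In both cases $D(y')\le(1+c)M\le(1+c)D(y)$, which proves b).

Finally, for every feasible $y$ there is $\alpha\in[0,\infty]$ with $E(y_0^\alpha)=E(y)$. This contract is feasible, and b) gives $J(y_0^\alpha)-J(y)\le cD(y)$. Thus $\gamma\le c$, and Theorem 7 gives $\gamma_0\ge c$ when $\theta<\pi$. □

**Remark 3.** For $e=0$ the theorem gives a deviation measure for which the first inequality in (12) is an equality. For $e=1$ and $k=1$ it gives coherent measures that approach equality as $\beta\downarrow0$.

These coherent measures are built from familiar pieces. The first period uses an expectile (Bellini *et al.*, 2014). Period $t\ge2$ uses $1-b_t$ times the conditional mean plus $b_t$ times the conditional $CVaR$ with tail probability $b_t/(a_t+b_t)$. □

## 5. PARTICULAR RISK FUNCTIONS

Theorems 11, 12 and 13 of BBH deal with the Standard Deviation, the Absolute Deviation and the $CVaR$. All three have $\gamma=0$. We compute the gap of their iterations over $T\ge2$ periods, under Assumption 1.

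The iterated Standard Deviation has $p=2$, $e=0$ and
$$D(y)=\sum_{t=1}^TE\Big[\big(E_{t-1}[(E_ty-E_{t-1}y)^2]\big)^{1/2}\Big].$$
Here $Z_t$ consists of the $\mathcal F_t$-measurable $\xi$ with $E_{t-1}\xi=0$ and $E_{t-1}(\xi^2)\le1$.

**Theorem 10.** *For the iterated Standard Deviation, $\gamma=\gamma_0=\infty$.*

**Proof.** The set $Z_1$ contains variables that are unbounded from above. Hence $\pi=\infty$, and Theorem 7a) applies. □

The iterated Absolute Deviation has $p=1$, $e=0$ and
$$D(y)=\sum_{t=1}^TE|E_ty-E_{t-1}y|.$$
Here $Z_t=\{g-E_{t-1}g:g\in L^\infty(\mathcal F_t),\ |g|\le1\}$.

**Theorem 11.** *For the iterated Absolute Deviation, $1+\gamma=1+\gamma_0=2T-1$.*

**Proof.** Let $\sigma_1(y)=E|y-E(y)|$. The triangle inequality and Jensen's inequality give $\sigma_1\le D\le(2T-1)\sigma_1$. If $y$ is feasible and $E(y_0^\alpha)=E(y)$, then $\sigma_1(y_0^\alpha)\le\sigma_1(y)$ by (13). Thus $1+\gamma\le2T-1$.

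For the lower bound fix $r\in(0,1/2)$. Put $g_t=2(\chi_{\{U_t\le r\}}-r)$ and
$$z=g_1+(2\chi_{\{U_1\le r\}}-1)\sum_{t\ge2}g_t\in Z.$$
Then $z=2T(1-r)$ with positive probability. Let $0<\beta<2T(1-r)$ and, for small $\varepsilon>0$, put
$$B=\{U_1>1-\varepsilon\}\cap\bigcap_{1<t<T}\{U_t\le r\},\qquad L=B\cap\{U_T\le r\},\qquad H=B\setminus L.$$
On $L$ we have $z\le-2(T-1)(1-r)$. The variable $x=r\chi_H-(1-r)\chi_L$ satisfies $E_{T-1}x=0$, so $D(x)=2r(1-r)\mu(B)$. Lemma 4 gives
$$\beta+2(T-1)(1-r)\le2(1+\gamma_0).$$
Let $\beta\uparrow2T(1-r)$ and then $r\downarrow0$. □

Finally, let $\mu_0\in(0,1)$ and $h=1/\mu_0$. The iterated $CVaR$ with tail probability $\mu_0$ has $p=1$, $e=1$ and
$$Z_t=\{\xi\in L^\infty(\mathcal F_t):E_{t-1}\xi=0,\ 0\le1+\xi\le h\}.$$
Here $\pi=h^T-1$, so Proposition 1 covers the case $k\ge h^T$.

**Theorem 12.** *For the iterated $CVaR$ and $1\le k<\mu_0^{-T}$,*
$$\gamma=\gamma_0=\frac{h^T}{h-1}=\frac1{\mu_0^{T-1}(1-\mu_0)}.$$

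**Proof.** Let $y$ be feasible and $E(y_0^\alpha)=E(y)$. Choose $x\in\mathbb R$ with $hE[(y-x)^+]=E[(x-y)^+]$, and put
$$M=x-E(y)=(h-1)E[(y-x)^+].$$
Let $g$ be the probability density proportional to $1+(h-1)\chi_{\{y>x\}}$. Each ratio $E_tg/E_{t-1}g$ lies in $(0,h]$, so $g-1\in Z$. Since $E(gy)=x$, we get $D(y)\ge M$. For every $z\in Z$, (13) gives
$$E(zy_0^\alpha)=M+E((1+z)(y_0^\alpha-x))\le M+h^TE[(y-x)^+]=\Big(1+\frac{h^T}{h-1}\Big)M.$$
Hence $\gamma\le h^T/(h-1)$.

For the lower bound define $z\in Z$ by $1+z=\prod_th\chi_{\{U_t\le\mu_0\}}$. Let $k-1<\beta<h^T-1$ and $0<r<\mu_0$. For small $\varepsilon>0$ put
$$B=\{U_1>1-\varepsilon\},\qquad H=B\cap\{U_2\le r\},\qquad L=B\setminus H.$$
Then $z=-1$ on $B$, and Lemma 2 gives $D(\chi_H-hr\chi_B)\le(h-1)r\mu(B)$. Lemma 4 with $u=1-hr$ and $v=hr$ yields
$$\beta(1-hr)+h(1-r)\le(1+\gamma_0)(h-1).$$
Letting $r\downarrow0$ and $\beta\uparrow h^T-1$ gives $\gamma_0\ge h^T/(h-1)$. □

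**Remark 4.** For $T=2$ and $\mu_0=5\%$ the worst-case ratio $1+\gamma$ is about $22$. A large gap already appears at probabilities that are usual in reinsurance. Let the loss be $100$ on $\{U_1\le0.05,\ U_2\le0.05\}$, $200$ on $\{U_1>0.05,\ U_2\le0.001\}$ and zero elsewhere.

The layer that pays the first $100$ has the same premium as the stop-loss contract with $\alpha=0.095/0.00345\approx27.5$. The static $CVaR$ of the retained loss is $1.9$ under both contracts. The iterated $CVaR$ is $2$ under the layer and about $27.5$ under stop-loss.

The smaller loss is announced by bad news at the first date, so it is loaded twice. The larger one arrives without warning and is loaded once. Stop-loss ranks losses by size alone and cannot use this difference. □

## 6. CONCLUSIONS

Within the class of BBH, and with continuously distributed information in each of $T\ge2$ periods, a time consistent risk function makes stop-loss optimal for every loss only if buying no reinsurance is always optimal. In every other case the stop-loss gap is infinite when $\pi=\infty$, and at least $c_T(1+e\pi)$ when $\pi<\infty$. The latter bound is attained for every $T$ and every finite $\pi>0$. Its infimum over $\pi$ gives the sharp ratio $1/(1-2^{-1/(T-1)})$. Losses with four values and ordinary layers suffice to exhibit the lower bound.

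These statements concern the worst case over losses, and stop-loss may still be optimal for a particular loss. Positive homogeneity is also essential, since the entropic risk measure is time consistent and respects the convex order.

## REFERENCES

[1] Arrow, K.J., 1963. "Uncertainty and the welfare economics of medical care". *American Economic Review*, 53, 941-973.

[2] Artzner, P., F. Delbaen, J.M. Eber and D. Heath, 1999. "Coherent measures of risk". *Mathematical Finance*, 9, 203-228.

[3] Artzner, P., F. Delbaen, J.M. Eber, D. Heath and H. Ku, 2007. "Coherent multiperiod risk adjusted values and Bellman's principle". *Annals of Operations Research*, 152, 5-22.

[4] Balbás, A., B. Balbás and A. Heras, 2008. "Optimal reinsurance with general risk functions". Technical Report 3/08, Department of Mathematics and Statistics, Concordia University.

[5] Beiglböck, M., S.M. Pesenti and M. Sylvestre, 2026. "Adapted law invariance and time-consistent dynamic risk measures". arXiv:2607.04392.

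[6] Bellini, F., B. Klar, A. Müller and E. Rosazza Gianin, 2014. "Generalized quantiles as risk measures". *Insurance: Mathematics and Economics*, 54, 41-48.

[7] Borch, K., 1960. "An attempt to determine the optimum amount of stop loss reinsurance". *Transactions of the 16th International Congress of Actuaries*, I, 597-610.

[8] Chateauneuf, A., M. Cohen and M. Mostoufi, 2022. "Optimality of deductible: a characterization, with application to Yaari's dual theory". *Theory and Decision*, 92, 569-580.

[9] Dana, R.A., 2005. "A representation result for concave Schur concave functions". *Mathematical Finance*, 15, 613-634.

[10] Delbaen, F., 2006. "The structure of m-stable sets and in particular of the set of risk neutral measures". *Séminaire de Probabilités XXXIX*, Lecture Notes in Mathematics 1874, 215-258.

[11] Delbaen, F., 2021. "Commonotonicity and time-consistency for Lebesgue-continuous monetary utility functions". *Finance and Stochastics*, 25, 597-614.

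[12] Epstein, L.G. and M. Schneider, 2003. "Recursive multiple-priors". *Journal of Economic Theory*, 113, 1-31.

[13] Glauner, A., 2022. "Dynamic reinsurance in discrete time minimizing the insurer's cost of capital". *Scandinavian Actuarial Journal*, 2022, 279-306.

[14] Gollier, C., 2014. "Optimal insurance design of ambiguous risks". *Economic Theory*, 57, 555-576.

[15] Gollier, C. and H. Schlesinger, 1996. "Arrow's theorem on the optimality of deductibles: A stochastic dominance approach". *Economic Theory*, 7, 359-363.

[16] Hardy, M.R. and J.L. Wirch, 2004. "The iterated CTE: A dynamic risk measure". *North American Actuarial Journal*, 8, 4, 62-75.

[17] Iancu, D.A., M. Petrik and D. Subramanian, 2015. "Tight approximations of dynamic risk measures". *Mathematics of Operations Research*, 40, 655-682.

[18] Kupper, M. and W. Schachermayer, 2009. "Representation results for law invariant time consistent functions". *Mathematics and Financial Economics*, 2, 189-210.

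[19] Pistorius, M. and M. Stadje, 2017. "On dynamic deviation measures and continuous-time portfolio optimization". *Annals of Applied Probability*, 27, 3342-3384.

[20] Rockafellar, R.T., S. Uryasev and M. Zabarankin, 2006. "Generalized deviations in risk analysis". *Finance and Stochastics*, 10, 51-74.
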